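# Dynamic Programming with Quadrangle Inequalities: Near-Linear-Time Approximation and Output-Sensitive Exact Solution

Claude

*Autonomous unpublished manuscript*

**Key words and phrases:** approximation scheme, binary search tree, dynamic programming, Monge matrix, quadrangle inequality.

## ABSTRACT

Yao showed that the recurrence for optimal binary partitions of an interval can be solved in time $O(n^2)$ when its increment function is monotone and satisfies the quadrangle inequalities. For every nonnegative increment function of this kind, we construct a tree within a factor $1+\varepsilon$ of optimal in time $O(n\varepsilon^{-1/2}\log^5 n)$. We approximate all entries of the table to relative error $\varepsilon$ in time $O(n\varepsilon^{-1/2}\log^4 n\log 2R)$, where $R$ is the ratio of the largest to the smallest positive increment. We also obtain the exact table in time $O((n+\kappa)\log^3 n)$, where $\kappa$ is the number of adjacent quadrangle inequalities that it satisfies strictly. Both tables are stored implicitly. The algorithms are deterministic and assume constant-time access to the increments. Lower bounds for deterministic algorithms in this model show that exact solution takes quadratic time in the worst case, and that the exponent of $\varepsilon$ is best possible for the whole table.

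## 1. INTRODUCTION.

Many optimization problems ask for the cheapest way to divide an interval recursively into smaller intervals. The direct dynamic program takes cubic time. Knuth [6] reduced this to $O(n^2)$ for optimal binary search trees, and Yao [12] showed that the same bound holds whenever the increment function is monotone and satisfies the quadrangle inequalities. Bein, Golin, Larmore and Zhang [1] later derived the bound from total monotonicity and obtained it on-line.

Faster approximations are known for search trees. Larmore [7] obtains additive error $o(1)$ in time $O(n^{1.6})$; see also [5]. When all searches are unsuccessful, Levcopoulos, Lingas and Sack [8] obtain a factor $1+\varepsilon$ in linear time for fixed $\varepsilon$. For Yao's general recurrence we know of no earlier subquadratic approximation scheme.

In this paper we give such a scheme for all nonnegative increment functions satisfying Yao's conditions. It takes near-linear time for fixed $\varepsilon$, and it remains subquadratic for $\varepsilon$ as small as $n^{-2+\gamma}$, for any fixed $\gamma>0$. We also replace the exact bound $O(n^2)$ by an output-sensitive bound that is never larger. We do not improve the worst case of exact computation. Section 6 shows that no deterministic algorithm can, if it has access only to the values of the increment function.

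The closest techniques come from work on *Monge matrices*, the rectangular arrays that satisfy the quadrangle inequalities. Russo [10] and Gawrychowski, Gorbachev and Kociumaka [3] compute the $(\min,+)$ product of two such matrices in time near-linear in their dimensions and their number of strict adjacent inequalities. Gorbachev [4, Theorem 1.8] shows that a *given* nonnegative Monge matrix has a $(1+\varepsilon)$-approximation with about $n\varepsilon^{-1/2}\log R$ strict adjacent inequalities. The sparse representation that we use, and the form of this bound, come from those papers.

Our difficulty is that the matrix is not given, but is defined in terms of itself. Optimal trees can have height $\Theta(n)$, so iterating the recurrence by matrix products can take $\Theta(n)$ rounds to converge. We instead round the table while it is being generated, in a single sweep. This works because adding to the sparse representation can only add to the representation that the recurrence asks for (Lemma 2.2), so no decision has to be withdrawn.

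## 2. DYNAMIC PROGRAMMING AND MASSES.

We begin with a typical problem.

**Example 1.** Files of sizes $z_1,\dots,z_n\ge0$ are to be combined by repeatedly merging two neighbors. Producing a file of size $z$ costs $g(z)$, where $g$ is nonnegative, nondecreasing and convex.

Put $w(i,j)=g(z_i+\dots+z_j)$. The least cost of combining files $i,\dots,j$ is given by

$$c(i,i)=0,\qquad c(i,j)=w(i,j)+\min_{i<k\le j}\bigl(c(i,k-1)+c(k,j)\bigr)\quad\text{for } i<j. \tag{1}$$

Thus $c(i,j)$ is the least cost of a binary tree with leaves $i,\dots,j$, where an internal node spanning $[x,y]$ costs $w(x,y)$. We call $k$ a *division point*. The *quadrangle inequalities (QI)* are

$$w(i,j)+w(i',j')\le w(i',j)+w(i,j')\qquad\text{for } i\le i'\le j\le j'. \tag{2}$$

We call $w$ *admissible* if it is nonnegative, satisfies QI, and is monotone under inclusion of intervals. The $w$ of Example 1 is admissible by the assumptions on $g$. Adding a constant to $w$ adds $j-i$ times that constant to $c(i,j)$, so nonnegativity is no restriction for exact computation.

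Throughout, $n\ge2$ and $h=\lceil\log_2n\rceil$. Arithmetic operations, comparisons and evaluations of $w$ have unit cost.

A *cell* is a pair $(i,j)$ with $i<j$; it lies in row $i$ and column $j$. A *table* is a real function $f$ on the cells, extended by $f(i,j)=0$ for $i\ge j$. Its *mass* at a cell is

$$\mu_f(i,j)=f(i,j)-f(i+1,j)-f(i,j-1)+f(i+1,j-1).$$

The masses determine the table:

$$f(i,j)=\sum_{i\le x<y\le j}\mu_f(x,y). \tag{3}$$

By (3), a table with nonnegative masses is nonnegative, monotone, and satisfies QI.

Let $\kappa$ be the number of cells with $j\ge i+2$ and $\mu_c(i,j)\ne0$. Let $R$ be the ratio of the largest to the smallest positive value of $w$ on the cells, with $R=1$ if there is no positive value.

**Theorem 1.** *Let $w$ be admissible and $0<\varepsilon<1$. Each of the following can be done deterministically.*

*(a) A tree of cost at most $(1+\varepsilon)c(1,n)$ can be constructed in time $O(n\varepsilon^{-1/2}\log^5n)$.*

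*(b) A table $f$ with $(1-\varepsilon)c\le f\le c$ can be computed in time $O(n\varepsilon^{-1/2}\log^4n\log 2R)$. It is the exact solution of (1) for an increment function $w'$ with $(1-\varepsilon)w\le w'\le w$.*

*(c) The table $c$ can be computed exactly in time $O(\min\{n^2,(n+\kappa)\log^3n\})$. If $w$ is integer-valued, then $\kappa\le2h\,w(1,n)$.*

*In (b) and (c) the output is a data structure that returns any entry, and a division point attaining it, in time $O(\log n)$.*

We prove four lemmas and part (c) here, and parts (a) and (b) in Section 3. For a table $f$, define the table $Tf$ by

$$Tf(i,j)=w(i,j)+\min_{i<k\le j}\bigl(f(i,k-1)+f(k,j)\bigr).$$

Then $c$ is the unique table with $Tc=c$. Call $f$ *proper* if its masses are nonnegative and $f(i,i+1)=w(i,i+1)$ for all $i$. The first lemma applies the exchange argument of [12] to tables that need not solve the recurrence.

**Lemma 2.1.** *If $f$ is proper, then so is $Tf$.*

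**Proof.** Clearly $Tf(i,i+1)=w(i,i+1)$. The mass of $Tf$ at $(i,i+2)$ is

$$w(i,i+2)-\max\{w(i,i+1),w(i+1,i+2)\}\ge0.$$

For $j\ge i+3$, let $y$ and $z$ attain the minima in $Tf(i+1,j-1)$ and $Tf(i,j)$, respectively. Use the division point $\min(y,z)$ for $(i,j-1)$, and $\max(y,z)$ for $(i+1,j)$. The required inequality

$$Tf(i,j-1)+Tf(i+1,j)\le Tf(i,j)+Tf(i+1,j-1)$$

then follows from the QI of $w$ and one instance of the QI of $f$.

*Case A). $z\le y$.* Use $f(z,j-1)+f(y,j)\le f(z,j)+f(y,j-1)$.

*Case B). $z>y$.* Use $f(i,y-1)+f(i+1,z-1)\le f(i,z-1)+f(i+1,y-1)$. ∎

Our algorithms sweep the rows in the order $i=n-1,\dots,1$. They maintain a proper table $f$ on the indices $i,\dots,n$ by two operations:

- To *open* row $i$ is to create it with the single mass $w(i,i+1)$ at $(i,i+1)$.
- To *insert* $\delta\ge0$ at $(i,y)$, where $i$ is the current row and $y\ge i+2$, is to add $\delta$ to $\mu_f(i,y)$.

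We write $e=Tf$ for the current $f$. In the current row $i$, put $g_k(j)=f(i,k-1)+f(k,j)$ for $i<k\le j$, and $g_k(j)=\infty$ for $k>j$.

**Fact A.** *Let $A,B\subseteq\{i+1,\dots,n\}$ be nonempty, with $\max A<\min B$. Then $\min_{k\in A}g_k(j)-\min_{k\in B}g_k(j)$ is nondecreasing for $j\ge\min B$.*

**Proof.** For $k\le j$, the increment $g_k(j+1)-g_k(j)=\sum_{x=k}^{j}\mu_f(x,j+1)$ is nonincreasing in $k$. Let $\theta$ be its value at $k=\max A$. From $j$ to $j+1$, the first minimum grows by at least $\theta$ and the second by at most $\theta$. ∎

**Lemma 2.2.** *An insertion at $(i,y)$ changes $\mu_e$ only at cells $(i,j)$ with $j>y$, and it decreases none of these masses.*

**Proof.** The rows of $e$ with index greater than $i$ do not depend on row $i$ of $f$. In row $i$, the insertion adds $\delta$ to $g_k$ for $k>y$ and leaves the other $g_k$ alone. Hence $e(i,j)$ is unchanged for $j\le y$.

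For $j>y$, let $P(j)$ and $Q(j)$ be the minima of the old $g_k(j)$ over $k\le y$ and over $k>y$. Then $e(i,j)$ grows by

$$\min\{P(j),Q(j)+\delta\}-\min\{P(j),Q(j)\}=\min\{\delta,\max\{0,P(j)-Q(j)\}\}.$$

This quantity is nonnegative, and by Fact A it is nondecreasing in $j$. Its successive differences are the changes in $\mu_e(i,j)$. ∎

The next lemma uses a known data structure, the tree of switching points of Russo [10], which resembles that of Overmars and van Leeuwen [9]. Chen [2] gives a version with the updates that we need. We include a proof for completeness.

**Lemma 2.3.** *Opening a row and inserting a mass can each be done in time $O(\log^3n)$. For any cell in the current row or a finished row, the values of $f$ and $e$, and a division point attaining $e$, can be found in time $O(\log n)$.*

**Proof.** We keep two balanced binary trees of fixed shape. Updates copy the path that they change, so the version belonging to each finished row remains available.

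The first tree holds the total mass of $f$ in each column, together with subtree sums. By (3), $f(x,j)$ is a prefix sum in the version for row $x$.

The second tree has leaves $k=2,\dots,n$, of which those with $k>i$ are *active*. Consider a node whose left and right children have nonempty sets $A$ and $B$ of active leaves. It stores the first $j\ge\min B$ with $\min_Bg_k(j)\le\min_Ag_k(j)$, or $n+1$ if there is none. A search for column $j$ goes right if the left child has no active leaf or $j$ is at least the stored value. Otherwise it goes left. By Fact A, a search started at any node having an active leaf $k\le j$ ends at a best leaf below that node. This answers the queries.

Once the descendants of a node are correct, its stored value can be found by binary search on $j$ in time $O(\log^2n)$. An insertion at $(i,y)$ adds the same constant to all $g_k$ with $k>y$, so only the ancestors of leaf $y$ need repair. Opening row $i$ adds $w(i,i+1)$ to every previously active $g_k$ and activates leaf $i+1$, so only the ancestors of that leaf need repair. In either case we repair $O(\log n)$ nodes from the bottom up. ∎

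The value $c(a,b)$ can be as large as $(b-a)w(a,b)$. Nevertheless, little of its mass lies away from the diagonal.

**Lemma 2.4.** *For $a<b$,*

$$c(a,b)-\sum_{x=a}^{b-1}w(x,x+1)\le2h\,w(a,b).$$

**Proof.** Take a balanced tree on $[a,b]$; its internal nodes occupy at most $h$ depths. Each $k$ with $a<k\le b$ is the division point of exactly one node $[x,y]$. Two applications of QI give

$$\begin{aligned}w(x,y)-w(k-1,k)&=[w(x,y)-w(k-1,y)]+[w(k-1,y)-w(k-1,k)]\\&\le[w(x,b)-w(k-1,b)]+[w(a,y)-w(a,k)].\end{aligned}$$

The nodes at one depth span disjoint intervals. On $[a,b]$, the functions $w(\cdot,b)$ and $w(a,\cdot)$ are monotone with values in $[0,w(a,b)]$. Hence each bracket in the last line sums to at most $w(a,b)$ over the nodes at one depth. Summing over the depths gives the lemma. ∎

**Proof of Theorem 1(c).** After opening row $i$, set $j=i+1$. Find the least $j'>j$ with $\mu_e(i,j')>0$, insert this mass at $(i,j')$, and set $j=j'$. Repeat until there is no such $j'$.

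By Lemma 2.1, the function $e(i,\cdot)-e(i+1,\cdot)$ is nondecreasing, and its jumps are the masses of row $i$. So $j'$ can be found by binary search, as in [10], in time $O(\log^2n)$.

By Lemma 2.2, the masses of $f$ and $e$ agree in all finished rows, and in row $i$ up to column $j$. At the end, therefore, $f=Tf$ and so $f=c$. Exactly $\kappa$ insertions have been made, and Lemma 2.3 gives time $O((n+\kappa)\log^3n)$. Running Yao's $O(n^2)$ algorithm [12, Theorem 1] alongside gives the stated minimum.

If $w$ is integer-valued, each of the $\kappa$ masses is at least $1$. By (3) and Lemma 2.4, their sum is at most $2h\,w(1,n)$. ∎

## 3. ROUNDING THE MASSES.

In general $c$ has $\Theta(n^2)$ nonzero masses. We now replace many small masses by a few large ones during the sweep.

**Theorem 2.** *Let $w$ be admissible, $0<\varepsilon<1$ and $\lambda>0$. Let $L$ be the least positive integer with $w(1,n)<2^L\lambda$. In time $O(nL\varepsilon^{-1/2}\log^4n)$ one can construct a proper table $f$, supporting the queries of Lemma 2.3, such that on every cell*

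$$f\le Tf\le c\qquad\text{and}\qquad Tf-f\le\varepsilon\max\{w,\lambda\}. \tag{4}$$

The rounding is done by a device that we call a *dispenser*. It is an on-line apportionment rule in the spirit of the chairman assignment problem [11], arranged so that its error on prefixes has only one sign.

A dispenser has a *denomination* $\delta>0$ and a binary tree of height $h$ with leaves $1,\dots,n$, the columns. Every internal node has two children. Nonnegative *credits* may be given to the columns at any time. The *balance* of a set of columns is its total credit, less $\delta$ for each token that it has received. The balance of a node is that of its set of leaves.

A token may be issued whenever the root has balance at least $\delta$. The token descends from the root. At each node it goes left if the left child has balance at least $\delta$, and right otherwise. It is charged to a column when it arrives there.

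**Lemma 3.1.** *Every prefix $[1,j]$ has nonnegative balance at all times. When the root has balance less than $\delta$, every prefix has balance less than $(h+1)\delta$.*

**Proof.** Put $r(v)=0$ if $v$ is the root or a left child. If $v$ is a right child with parent $v'$, put $r(v)=r(v')+1$.

We claim that a token passes through $v$ only when the balance of $v$ is at least $(1-r(v))\delta$. For the root and for left children this is the rule. A token enters a right child only when the left sibling has balance less than $\delta$, so the claim follows from the claim for the parent. Balances decrease only when tokens are charged. Hence $v$ always has balance at least $-r(v)\delta$.

A prefix is either the whole set of columns or a disjoint union of left children. This proves the first assertion.

The complement of $[1,j]$ is a disjoint union of right children $v$, one for each left edge on the path from the root to leaf $j$. Here $r(v)$ counts that left edge and the run of right edges immediately before it. These groups of edges are disjoint, so $\sum r(v)\le h$. The complement thus has balance at least $-h\delta$, which proves the second assertion. ∎

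We use one dispenser for each order of magnitude of $w$. The *level* $\ell(i,j)$ of a cell is the least integer $\ell\ge0$ with $w(i,j)<2^{\ell+1}\lambda$. Levels are less than $L$, are monotone under inclusion, and satisfy

$$2^{\ell(i,j)}\lambda\le\max\{w(i,j),\lambda\}.$$

Dispenser $\ell$ has denomination

$$\delta_\ell=\frac{\varepsilon\,2^{\ell-1}\lambda}{h+1}.$$

Put $s=\lceil h/\sqrt\varepsilon\,\rceil$. If $s\ge n$, Yao's algorithm computes $f=c$ within the required time, so assume $s<n$. Cut the rows into at most $\lceil n/s\rceil$ *strips*, each of at most $s$ consecutive rows.

For a strip $[a,b]$ and a level $\ell$, consider the columns $j$ with

$$j\ge b+2,\qquad \ell(b,j)\ge\ell,\qquad \ell(a,j)\le\ell. \tag{5}$$

They form an interval $[u,v]$. If it is nonempty, we call $[a,b]\times[u,v]$ a *block* of level $\ell$; all its cells have level $\ell$. The part of a block in one row is a *segment*. A cell with $j\ge i+2$ that lies in no block is *loose*.

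**Fact B.** *There are at most $nsL$ loose cells.*

**Proof.** A loose cell in column $j$ lies either in the strip containing row $j-1$, or in a strip within which the level of column $j$ changes. There are at most $L-1$ strips of the second kind. ∎

**Fact C.** *Fix $\ell$. As the sweep proceeds, the left ends $u$ of the blocks of level $\ell$ do not increase. Each column meets these blocks in consecutive strips.*

**Proof.** The left end of a block is the least $j$ satisfying the first two conditions of (5). For fixed $j$, once these two conditions hold, they hold in all later strips. Once the third fails, it fails in all later strips. ∎

The algorithm is as follows.

```
for i ← n−1 down to 1 do
  open row i;
  for each loose cell or segment of row i, from left to right, do
    if it is a loose cell (i,j) then
      insert μ_e(i,j) at (i,j)
    else  {a segment of level ℓ with columns u,…,v}
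      credit μ_e(i,j) to column j of dispenser ℓ, for u ≤ j ≤ v;
      while the root of dispenser ℓ has balance ≥ δ_ℓ do
        issue a token, and let y be the column that receives it;
        insert δ_ℓ at (i,y);
        credit the resulting increase of μ_e(i,j) to column j, for u ≤ j ≤ v
```

The credits are not written down one by one. We show below how to obtain the balances without doing so.

**Proof of Theorem 2.**

*The steps are legitimate.* Suppose that a segment $[u,v]$ of level $\ell$ is being processed. By Fact C, dispenser $\ell$ has no credit to the left of $u$. By Lemma 3.1, no token can land there. So every token lands at a column $y\ge u\ge i+2$, and $f$ stays proper. A token may land to the right of $v$, which does no harm. All credits are nonnegative, by Lemmas 2.1 and 2.2.

It also follows that, once a loose cell or segment is finished, all later insertions in that row lie to its right. By Lemma 2.2, its masses $\mu_e$ never change again. Nor does the insertion at a loose cell change $\mu_e$ at that cell.

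*The table stays below $c$.* Let $B_\ell(j)$ be the balance of $[1,j]$ in dispenser $\ell$. Regard one iteration of the while loop as a single step. Between steps, (3) gives

$$e(i,j)-f(i,j)=\sum_\ell B_\ell(j)+N(j), \tag{6}$$

where $N(j)$ is the mass of $e$ in the cells $(i,y)$, $i+2\le y\le j$, that have not yet been reached. Indeed, the masses at the cells $(x,x+1)$ cancel, and the mass of $e$ at each finished loose cell cancels the copy inserted into $f$. Apart from $N(j)$, the remaining mass of $e$ is exactly the credits, and the remaining mass of $f$ is exactly the tokens.

The right side of (6) is nonnegative, and finished rows do not change. So $f\le e$ in all rows opened so far. If $f\le c$ on all proper subintervals of a cell, then $e\le c$ at that cell. Induction on length therefore gives $f\le e\le c$ between all steps.

*Few tokens are issued.* Consider a block $[a,b]\times[u,v]$ of level $\ell$ while the current row $i$ lies in $[a,b]$. The credit that the block has supplied so far is at most the mass of $e$ in the cells $(x,y)$ with $x\ge i$ and $x+2\le y\le v$. By $e\le c$ and Lemma 2.4, this mass is

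$$e(i,v)-\sum_{x=i}^{v-1}w(x,x+1)\le2h\,w(i,v)<2^{\ell+2}h\lambda=\frac{8h(h+1)}{\varepsilon}\,\delta_\ell.$$

Each strip has at most one block of level $\ell$, and the root balance is never negative. So dispenser $\ell$ issues at most $\lceil n/s\rceil\cdot8h(h+1)/\varepsilon=O(nh/\sqrt\varepsilon)$ tokens. In particular the algorithm terminates. Counting the loose cells by Fact B, it makes $O(nLh/\sqrt\varepsilon)$ insertions in all.

*The error is small.* When row $i$ is finished, $N(j)=0$, and the root of each dispenser has balance less than its denomination. By Lemma 3.1, $B_\ell(j)<\varepsilon2^{\ell-1}\lambda$.

Every credit given so far to a column in $[1,j]$ came from a subinterval of $[i,j]$. So for $\ell>\ell(i,j)$ this prefix has no credit in dispenser $\ell$, and $B_\ell(j)=0$. Now (6) gives

$$e(i,j)-f(i,j)\le\sum_{\ell=0}^{\ell(i,j)}\varepsilon2^{\ell-1}\lambda\le\varepsilon2^{\ell(i,j)}\lambda\le\varepsilon\max\{w(i,j),\lambda\}.$$

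*The running time.* The blocks of a strip are located by $O(L)$ binary searches. The loose cells fill the remaining gaps.

To compute balances, observe that $\gamma(x,j)=e(x,j)-e(x,j-1)$ is the mass of $e$ in column $j$ and in rows $\ge x$. By Fact C, the blocks of level $\ell$ meet column $j$ in an interval of rows $[x_0,x_1]$, if at all. Keep an array $A_\ell$, initially zero, in a tree that supports interval sums. Update it as follows:

- When the sweep reaches row $x_1$, subtract $\gamma(x_1+1,j)$ from $A_\ell[j]$.
- When row $x_0$ is finished, add $\gamma(x_0,j)$ to $A_\ell[j]$.
- When column $y$ receives a token, subtract $\delta_\ell$ from $A_\ell[y]$.

There are at most $2nL$ updates of the first two kinds. The columns concerned are found by comparing the intervals $[u,v]$ of successive strips.

While a segment $[u,v]$ of level $\ell$ in row $i$ is being processed, an interval $I$ of columns has balance

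$$\sum_{j\in I}A_\ell[j]+\bigl(e(i,v')-e(i,u'-1)\bigr),\qquad\text{where }[u',v']=I\cap[u,v].$$

The last term is omitted if the intersection is empty. Thus a balance costs $O(\log n)$, and routing a token costs $O(\log^2n)$. There are at most $nL$ segments. The total time is dominated by the $O(nLh/\sqrt\varepsilon)$ insertions, each of which costs $O(\log^3n)$. ∎

**Proof of Theorem 1(a).** If $w(1,n)=0$, every tree is optimal. Otherwise apply Theorem 2 with accuracy $\eta=\varepsilon/3$ and $\lambda=w(1,n)/n$, so that $L\le h+1$.

Build a tree from the top down, using division points that attain $Tf$. Let $C$ be its cost. At each internal node, (4) gives

$$w(i,j)+f(i,k-1)+f(k,j)\le f(i,j)+\eta\,(w(i,j)+\lambda).$$

Sum this over the $n-1$ internal nodes. Since $n\lambda=w(1,n)\le c(1,n)$, we obtain

$$C\le f(1,n)+\eta C+\eta n\lambda\le(1+\eta)\,c(1,n)+\eta C.$$

Finally, $(1+\eta)/(1-\eta)\le1+\varepsilon$. ∎

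**Proof of Theorem 1(b).** Let $\lambda$ be the smallest positive value of $w$ on the cells, found by a binary search in each row. (If there is none, $c=0$.) Apply Theorem 2; here $L=O(\log2R)$.

The table $f$ satisfies (1) with increment function $w'=w-(Tf-f)$. At a cell where $w>0$, (4) gives $(1-\varepsilon)w\le w'\le w$. At a cell where $w=0$, monotonicity gives $c=0$, so $f=Tf=0$ and $w'=0$. Comparing the costs of each tree under $w$ and $w'$ yields $(1-\varepsilon)c\le f\le c$. ∎

## 4. NEARLY OPTIMAL BINARY SEARCH TREES.

**Example 2.** There are $n$ ordered keys. A search asks for the $i$th key with probability $p_i$, and falls into the $i$th gap with probability $q_i$, where the gaps are numbered $0,\dots,n$. We want a binary search tree that makes few comparisons on average.

As in [6, 12], take the gaps as leaves and put

$$w(i,j)=q_i+p_{i+1}+q_{i+1}+\dots+p_j+q_j.$$

The cost of a tree is then its expected number of comparisons. This $w$ is admissible, and prefix sums give each of its values in constant time.

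**Corollary.** *For arbitrary probabilities and $0<\eta<1$, a binary search tree whose expected number of comparisons exceeds the optimum by at most $\eta$ can be constructed in time $O(n\eta^{-1/2}\log^{11/2}n)$.*

**Proof.** A balanced tree shows that the optimum is at most $H=\lceil\log_2(n+1)\rceil$. Apply Theorem 1(a) with $\varepsilon=\eta/H$. ∎

Thus the error $o(1)$ that Larmore [7] obtains in time $O(n^{1.6})$ is available in near-linear time. In time $O(n^{1.6})$ the error can be made $O(n^{-1.2}\log^{11}n)$.

## 5. NEARLY OPTIMAL MULTIWAY TREES.

Now let every internal node have between $2$ and $t$ children, where $3\le t\le n$. In this section $c(i,j)$ denotes the least cost of such a tree on $[i,j]$. Yao [12, Theorem 3] computes it in time $O(n^2\log t)$ under the further assumption of the *triangle inequalities (TI)*

$$w(i,j)+w(j,j')\le w(i,j')\qquad\text{for } i<j<j'.$$

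**Theorem 3.** *Let $w$ be admissible and satisfy TI, and let $0<\varepsilon<1$. A tree with degrees at most $t$ and cost at most $(1+\varepsilon)c(1,n)$ can be constructed in time $O(n\varepsilon^{-1/2}\log^5n\,\log^{3/2}t)$.*

Following [12], we reduce a multiway division to binary ones. Put $d=\lceil\log_2t\rceil$. Let $Q$ be the set of numbers less than $t$ that arise from $t$ by repeatedly passing from $q\ge2$ to $\lceil q/2\rceil$ or $\lfloor q/2\rfloor$. Then $1\in Q$ and $|Q|\le2d$.

For $q=1$, put $q^*=t$ and $w_q=w$. For the other $q\in Q$, put $q^*=q$ and $w_q=0$. Given tables $f_q$ for $q\in Q$, define

$$e_q(i,j)=w_q(i,j)+\min_{i<k\le j}\bigl(f_{\lceil q^*/2\rceil}(i,k-1)+f_{\lfloor q^*/2\rfloor}(k,j)\bigr). \tag{7}$$

Let $(c_q)$ be the unique family of tables that (7) maps to itself. Call a family *proper* if all its masses are nonnegative and $f_q(i,i+1)=w_q(i,i+1)$ for all $q$ and $i$.

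**Lemma 5.1.** *Lemmas 2.1–2.3 hold for proper families and the tables $e_q$. The family $(c_q)$ is proper.*

**Proof.** The mass of $e_q$ at $(i,i+2)$ is at least $w_q(i,i+2)-w_q(i,i+1)-w_q(i+1,i+2)$, which is nonnegative by TI. The rest of the proof of Lemma 2.1 uses the QI of the left and right summands separately, so it applies unchanged.

The right summand in (7) is read only in rows greater than $i$. So an insertion into $f_r$ affects only the tables $e_q$ that have $f_r$ as left summand. There are at most two of these, and each is affected exactly as in Lemma 2.2. For Lemma 2.3, keep one pair of trees for each $q$.

Finally, iterating (7) $n$ times from any proper family produces $(c_q)$, which is therefore proper. ∎

We also note that

$$\text{the values of } w \text{ on disjoint cells inside } [i,j] \text{ sum to at most } w(i,j). \tag{8}$$

To see this, enlarge the intervals until consecutive ones share an endpoint, and apply TI and monotonicity.

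**Lemma 5.2.** *We have $c_1=c$, and $c_q\le c\le h\,w$ for all $q\in Q$.*

**Proof.** Expand $c_1(i,j)$ by (7) until each piece is a single index or an entry of $c_1$. This expresses it as $w(i,j)$ plus the sum of $c_1$ over a partition into between $2$ and $t$ intervals. By induction on length, $c_1\ge c$.

We next claim that $c_q(i,j)$ is at most the sum of $c_1$ over any partition of $[i,j]$ into $m\le q$ intervals. We use induction on $q$; the cases $q=1$ and $i=j$ are trivial. Since $c_1$ has nonnegative masses, cutting an interval in two does not increase the sum, so we may assume $m\ge2$. Place the division point in (7) after the first $\lceil m/2\rceil$ intervals, and apply the induction hypothesis to both sides. This proves the claim, and taking $m=1$ gives $c_q\le c_1$.

The same choice of division point bounds $c_1(i,j)$ by $w(i,j)$ plus the sum of $c_1$ over any partition into between $2$ and $t$ intervals. Hence $c_1\le c$. A balanced binary tree and (8) give $c\le h\,w$. ∎

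**Proof of Theorem 3.** We may assume $w(1,n)>0$. Run the algorithm of Section 3 on all the tables together, with accuracy $\eta=\varepsilon/(3d)$ and $\lambda=w(1,n)/n$. (If $s\ge n$, Yao's multiway algorithm already meets the time bound.) Use the same blocks for every table, and one dispenser for each pair $(q,\ell)$.

At a loose cell, insert $\mu_{e_q}(i,j)$ into $f_q$ for every $q$. At a segment of level $\ell$, credit the masses of each $e_q$, and all their later increases, to dispenser $(q,\ell)$. Insert the tokens of that dispenser into $f_q$. Continue until no dispenser of level $\ell$ can issue a token.

Equation (6) holds for each $q$, and induction on length gives $f_q\le e_q\le c_q$. The bound $c_q\le h\,w$ takes the place of Lemma 2.4. The proof of Theorem 2 therefore gives $e_q-f_q\le\eta\max\{w,\lambda\}$ at the end, in total time $O(dn\eta^{-1/2}\log^5n)$. This is the stated bound.

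Now expand the entry $(1,n)$ of $f_1$ along division points attaining the $e_q$. The result is a binary tree whose $n-1$ internal nodes are labeled by elements of $Q$. Contract each internal node with label other than $1$ into its parent. This gives a tree with degrees at most $t$; let $C$ be its cost.

The nodes contracted into one node occupy at most $d$ depths. By (8), the sum of $w$ over all internal nodes of the binary tree is thus at most $dC$. Summing the errors as in the proof of Theorem 1(a), we get

$$C\le c(1,n)+\eta dC+\eta n\lambda\le(1+\varepsilon/3)\,c(1,n)+(\varepsilon/3)\,C.$$

Hence $C\le(1+\varepsilon)c(1,n)$. ∎

## 6. LOWER BOUNDS.

We return to recurrence (1), and consider deterministic algorithms that learn about $w$ only by reading its values. The first bound shows that a subquadratic algorithm must allow some error or restrict the instances.

**Theorem 4.** *For $n=2m+1$, an algorithm that computes $c(1,n)$ exactly for every admissible $w$ reads at least $m^2$ values of $w$ in the worst case.*

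**Proof.** Choose bits $\beta(i,j)$ for $1\le i\le m<j\le2m$, and put $\beta=0$ elsewhere. Let $\alpha=4m^3$ and $M=\alpha m(m+1)/2+\alpha$. Write $x_+=\max\{x,0\}$, and let $\mathbf 1$ denote an indicator. Define

$$w(i,j)=(m+1-i)_+\bigl(\alpha+2(j-m)_+\bigr)+\beta(i,j)+\mathbf 1_{j=n}\bigl(M\,\mathbf 1_{i\le m+1}+m(m+1)(n-i)\bigr).$$

The first and last terms are each a product of a nonnegative nonincreasing function of $i$ and a nonnegative nondecreasing function of $j$. So each is monotone and satisfies QI. The mixed difference of $\beta$, formed as in the definition of mass, is at least $-2$ and vanishes unless $i\le m<j$. There the first term has mixed difference $2$, so $w$ satisfies QI. Enlarging an interval on which $\beta=1$ increases the first term by at least $2$, so $w$ is monotone.

Consider a tree whose root has children $[1,j]$ and $[j+1,n]$, and leave out the cost of the root. If $j\le m$, the right child costs at least $M$.

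Suppose that $j>m$. Each $k=2,\dots,m+1$ is then the division point of a node other than the root. This node has left end at most $k-1$, so it costs at least $\alpha(m+2-k)$. These bounds sum to $M-\alpha$. If some internal node other than the root has left end $i\le m$ and does not divide at $i+1$, the bound rises by at least $\alpha$.

A tree of cost less than $M$ therefore contains $[1,j],[2,j],\dots,[m,j]$. Together with $[j+1,n]$, these cost

$$X+\sum_{i=1}^m\beta(i,j),\qquad\text{where } X=M-\alpha+m^2(m+1).$$

All the other nodes cost nothing, provided that $[j+1,n]$ is a leaf or divides at $n$. Since $X+m<M$, we conclude that

$$c(1,n)=w(1,n)+X+\min_{m<j\le2m}\ \sum_{i=1}^m\beta(i,j).$$

Each value of $w$ reveals at most one bit. An adversary answers $1$ for the last unread bit of a column, and $0$ otherwise. Until all $m^2$ bits have been read, the minimum can still be either zero or positive. ∎

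The second bound concerns the whole table. A related bound, on the size of sparse approximations to a Monge matrix, is given in [4].

**Theorem 5.** *Let $0<\varepsilon\le1/40$ and $R\ge n^3$. Suppose that, for every admissible $w$ with ratio at most $R$, an algorithm outputs a description of a table $f$ with $(1-\varepsilon)c\le f\le c$, usable without further access to $w$. Then it reads $\Omega(\min\{n^2,\ n\varepsilon^{-1/2}\log R\})$ values of $w$ in the worst case.*

In this range, the faster of Theorem 1(b) and Yao's algorithm is thus optimal to within a factor $O(\log^4n)$.

**Proof.** Put $s=\lfloor(40\varepsilon)^{-1/2}\rfloor$ and $K=\lfloor\log_2(R/n^2)\rfloor$. Both are positive, and $K=\Omega(\log R)$. Define

$$\rho(d)=2^{\min\{\lceil d/s\rceil,K\}},\qquad\phi(d)=\sum_{r=1}^d(d-r+1)\rho(r).$$

The table $\phi(j-i)$ has masses $\rho(j-i)$. Choose a bit $\beta(i,j)$ for each cell with $j-i\le sK$, and put $\beta=0$ elsewhere. There are $\Omega(n\min\{n,sK\})$ bits. Let

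$$w(i,j)=\phi(j-i)+\tfrac12\beta(i,j)\rho(j-i).$$

Since $\rho$ is nondecreasing, $w$ has nonnegative masses and is admissible. On the cells, $2\le w(i,j)\le\frac32\phi(j-i)\le2^Kn^2$, so its ratio is at most $R$.

We have $\phi(2k)\ge3\phi(k)$, because the terms with $r\le k$ contribute at least $2\phi(k)$ and the others at least $\phi(k)$. Dividing each interval in the middle now gives $c(i,j)\le\frac92\phi(j-i)$ by induction.

For $0\le z<d\le sK$ we have $\rho(d-z)\le2^{-\lfloor z/s\rfloor}\rho(d)$. Hence

$$\phi(d)=\sum_{z=0}^{d-1}(z+1)\rho(d-z)\le\rho(d)\sum_{a\ge0}s^2(a+1)2^{-a}=4s^2\rho(d).$$

So at a cell that carries a bit, $\varepsilon\,c(i,j)\le18\varepsilon s^2\rho(j-i)<\frac12\rho(j-i)$.

Take two different choices of the bits, and a shortest interval on which they differ. The two values of $c$ there differ by exactly $\frac12\rho(j-i)$. No table $f$ is correct for both choices, so the algorithm must read every bit. ∎

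## 7. CONCLUDING REMARKS.

Yao's speed-up rests on the monotonicity of the division points. We have used two further consequences of the same conditions: the masses of $Tf$ respond monotonically to insertions in the current row, and little mass lies away from the diagonal. We close with three remarks.

1. The error in Theorem 1(b) is a perturbation of the input. Suppose that one tree remains the unique optimum whenever each $w(i,j)$ is independently lowered by a fraction at most $\varepsilon$. Then the algorithm finds exactly that tree.

2. Theorem 5 concerns the whole table. We do not know whether the factor $\varepsilon^{-1/2}$ is necessary when only one tree is wanted. We have also made no attempt to minimize the powers of $\log n$.

3. Theorem 3 needs TI, as Yao's multiway theorem does. It therefore does not cover multiway search trees in which unsuccessful searches have positive probability.
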